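# Approachability without Remainder in Unknown Markov Games on Borel State Spaces

Claude

*Autonomous unpublished manuscript*

## Abstract

We study a learner that must drive a time-averaged reward vector to a convex target in an unknown Markov game on a Borel state space, against an adversary whose actions it never sees. Misra, Wisniewski and Bujorianu bound the limiting distance of their actor-critic by a remainder made of four error terms, none of which is shown to vanish. Under weaker hypotheses, we give a strategy for which three of these terms disappear. The fourth is replaced by a quantity that is never larger and involves no parametric policy class. If no action raises the Lyapunov function by more than a constant in expectation, our bound is optimal even among strategies that know the model, so every approachable target is approached exactly. The action spaces may be compact, and the model need only be measurable in the state. We weaken geometric drift to $\Delta V\le-\beta\psi(V)+b\mathbf 1_C$ with $\int_1^\infty dv/(v\psi(v))<\infty$, and we prove that this integral test is sharp.

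## 1. Introduction

A controller with several objectives can express its requirements as a convex set in which the average reward vector should lie. Blackwell (1956) characterized the convex sets that can be approached against an adversary in a repeated game. Shimkin and Shwartz (1993) and Milman (2006) treated games with states, and Mannor and Shimkin (2004) and Kalathil et al. (2017) gave learning algorithms. Yu et al. (2021) obtained rates for episodic games, including targets that are only approximately approachable. These results concern discrete state spaces, as do the scalar regret bounds of Wei et al. (2017) and Liu et al. (2026). On continuous spaces there are guarantees for scalar rewards, for example in linear games (Xie et al., 2020), in robust MDPs (Li et al., 2026), and for a single controller with a continuous kernel (Kara and Yüksel, 2023). Without such structure, consistency is known for countable classes of environments (Ryabko and Hutter, 2008) and for prediction and bandit problems with exogenous contexts (Hanneke, 2021; Blanchard et al., 2023).

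The closest work is Misra, Wisniewski and Bujorianu (2025), cited below as MWB. They consider Borel states and finite actions, and assume geometric drift towards a small set $C$ throughout a class of Boltzmann policies. Their Theorem 6 bounds the limiting distance to the target $T$ by the remainders from Blackwell's condition that their algorithm incurs. With a further assumption on relative value functions, their Corollary 9 turns this into

$$\limsup_t D(\bar{\mathbf r}_t,T)\le \limsup_n\Delta_n+\varepsilon_{\rm approx}+2R_{\max}\limsup_n\|\lambda_n-\lambda_n^\star\|+H_C/L_{\min}.\tag{1}$$

The terms come from the actor, the policy class, the scalarization and the return set. They leave open the removal of $\varepsilon_{\rm approx}$ and the extension beyond finite action spaces.

*Contributions*: Firstly, we give a learning strategy with $\limsup_tD(\bar{\mathbf r}_t,T)\le\varepsilon^\circ$, where $\varepsilon^\circ$ is a deterministic constant (Theorem 10). It needs a drift condition for just one policy, and it allows compact action spaces. Secondly, the hypotheses of MWB's Theorem 6 alone give $\varepsilon^\circ\le\varepsilon_{\rm approx}$ (Proposition 11). Thirdly, when the expected increments of the Lyapunov function are bounded above, knowing the model does not permit a smaller margin than $\varepsilon^\circ$ (Proposition 12). Lastly, we determine exactly which drift functions allow such learning (Theorem 14).

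Several ingredients are borrowed. Cutting the trajectory at delayed returns to $C$ is from MWB. Competing with a countable dense family of policies is from Hanneke (2021) and Blanchard et al. (2023). Trying experts for growing periods is from de Farias and Megiddo (2006), and selecting policies optimistically is from Azar et al. (2013). The main new step is to show that an adversary who steers the state cannot exploit the errors of the dense family (Lemmas 6 and 9).

## 2. Problem formulation

*Notation*: $D(s,T)$ is the Euclidean distance from $s$ to $T$, and $\Pi_T$ is the projection. For $s\notin T$, put $\lambda_s:=(\Pi_T(s)-s)/D(s,T)$. For $s\in T$, let $\lambda_s$ be any fixed unit vector. We write $[a]^+:=\max\{a,0\}$ and $\|\mu-\mu'\|_{\rm TV}:=\sup_A|\mu(A)-\mu'(A)|$. All sets, functions and kernels are Borel.

The state space $X$ is a Borel space. At time $t$ the players see $x_t$ and simultaneously choose $u^1_t\in U^1$ and $u^2_t\in U^2$. The reward is $\mathbf r_t=\mathbf R(x_t,u^1_t,u^2_t)\in\mathbb R^d$, and $x_{t+1}\sim P(\cdot\mid x_t,u^1_t,u^2_t)$. Let $\bar{\mathbf r}_t:=\frac1t\sum_{i<t}\mathbf r_i$, and let $\mathcal F_t$ be the history up to and including $x_t$.

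A *policy* depends only on the current state, whereas a *strategy* may depend on the history. Strategies of Player 2 are denoted by $\tau$, and $\mathbb P_{x,\tau}$ refers to play from $x_0=x$. Player 1 observes the states, the rewards and its own actions, and does not know $P$, $\mathbf R$ or $U^2$. For comparison, an *informed* strategy of Player 1 may use the model and the whole history.

**Definition 1.** A strategy *$\varepsilon$-approaches* $T$ from $x$ if, for every $\eta>0$,

$$\lim_{n\to\infty}\ \sup_\tau\ \mathbb P_{x,\tau}\Big(\sup_{t\ge n}D(\bar{\mathbf r}_t,T)>\varepsilon+\eta\Big)=0 .$$

The set $T$ is *$\varepsilon$-approachable* if from each $x\in X$ some informed strategy $\varepsilon$-approaches it. We omit $\varepsilon$ when it is zero.

This is Blackwell's definition, which is uniform in $\tau$. It implies the almost sure bound used by MWB, for every initial distribution.

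**Assumption 2 (Regularity).**

- The spaces $U^1,U^2$ are compact metric, and $\|\mathbf R\|\le1$.
- For every $x$ and $A$, the maps $\mathbf R(x,\cdot,\cdot)$ and $P(A\mid x,\cdot,\cdot)$ are continuous.
- The target $T$ is closed and convex, and meets the unit ball.
- Player 1 is given a probability $\varrho$ of full support on $U^1$, and a *fallback policy* $\pi_0$ whose density with respect to $\varrho$ lies in $[p,1/p]$ for some $p\in(0,1]$.

No continuity in the state is required. In the setting of MWB, rescaled to $R_{\max}=1$, the assumption holds with $\varrho$ uniform and $\pi_0$ any one of their Boltzmann policies.

## 3. Where can the adversary hide the state?

A countable family of policies can approximate a Borel policy only outside a set of small measure. We must therefore exclude the possibility that Player 2 keeps the state in that set.

Fix a set $C\subset X$ and a function $V:X\to[1,\infty)$ with $\bar V:=\sup_CV<\infty$. Fix also constants $\beta>0$, $b\ge0$ and a nondecreasing $\psi:[1,\infty)\to(0,\infty)$. Call a policy $\pi$ of Player 1 *stable* if, for every policy $\pi^2$ of Player 2, the induced state kernel $P^{\pi,\pi^2}$ has two properties. The first is

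$$\Delta V(x):=P^{\pi,\pi^2}V(x)-V(x)\le-\beta\psi(V(x))+b\mathbf 1_C(x),\qquad x\in X.\tag{2}$$

The second is that $C$ is small: $(P^{\pi,\pi^2})^m(\cdot\mid x)\ge\delta_0\nu$ for all $x\in C$, for some $m\ge1$, $\delta_0>0$ and probability $\nu$. The triple $(m,\delta_0,\nu)$ may depend on the policies.

**Assumption 3 (Drift of the fallback policy).** The policy $\pi_0$ is stable, and

$$\int_1^\infty\frac{dv}{v\,\psi(v)}<\infty.\tag{3}$$

MWB assume stability with $\psi(v)=v$ for their entire policy class. Our learner is given $C$ and $\psi$, but not $V$, $\beta$ or $b$. The single choice $\psi(v)=(1+\ln v)^2$ covers all geometric and polynomial drifts.

As in Douc et al. (2004), define

$$H(v):=\frac1\beta\int_0^v\frac{du}{\psi(\max\{u,1\})}.$$

This function is increasing and concave, with $H(cv)\le cH(v)$ for $c\ge1$. Condition (3) forces $\psi\to\infty$, and by Tonelli's theorem it gives $\int_1^\infty H(v)v^{-2}dv<\infty$. Hence

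$$H(v)=o(v),\qquad \sum_{j\ge1}H(j)/j^2<\infty.\tag{4}$$

Assumptions 2 and 3 are in force through Section 5.

**Lemma 4 (Return times).** Let Player 1 use a stable policy, and let $\xi:=\min\{t\ge0:x_t\in C\}$. For all $x,\tau,n$,

$$\mathbb E_{x,\tau}\xi\le H(V(x)),\qquad \mathbb E_{x,\tau}V(x_n)+\beta\sum_{t<n}\mathbb E_{x,\tau}\psi(V(x_t))\le V(x)+bn.$$

*Proof.* Taking constant policies $\pi^2$ shows that (2) holds for each action of Player 2. It therefore holds conditionally on $\mathcal F_t$ under every $\tau$, and summing gives the second bound. Since $1/(\beta\psi(v))$ is a supergradient of $H$ at $v\ge1$, we have $\mathbb E[H(V(x_{t+1}))\mid\mathcal F_t]\le H(V(x_t))-1$ when $x_t\notin C$. Optional stopping at $\min\{\xi,n\}$, with $n\to\infty$, gives the first bound. ∎

For bounded $g\ge0$, put

$$Sg(x):=\max_{u^1,u^2}\int g(y)\,P(dy\mid x,u^1,u^2),\qquad W_0g:=g,\qquad W_{n+1}g:=g+SW_ng.$$

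The integral is continuous in the actions, so $Sg$ is a countable supremum and is Borel. By induction, for any strategies of both players,

$$\mathbb E\Big[\sum_{i=0}^ng(x_{t+i})\Bigm|\mathcal F_t\Big]\le W_ng(x_t).\tag{5}$$

Let $Q(\cdot\mid x):=\sum_{i\ge1}2^{-i}P(\cdot\mid x,u_i)$, where $(u_i)$ is dense in $U^1\times U^2$. Call a probability $\mu$ *closed* if $\mu Q\ll\mu$. Every probability $\mu'$ satisfies $\mu'\le2\mu$ for the closed probability $\mu=\sum_{i\ge0}2^{-i-1}\mu'Q^i$.

**Lemma 5 (Finite horizons).** Let $\mu$ be closed, and let $g_k\ge0$ be uniformly bounded with $g_k\to0$ $\mu$-a.e. Then $W_ng_k\to0$ $\mu$-a.e. for every $n$.

*Proof.* By induction it suffices to treat $S$. Replacing $g_k$ by $\sup_{i\ge k}g_i$, assume $g_k\downarrow g$, where $g=0$ $\mu$-a.e. Then $Qg(x)=0$ for $\mu$-a.e. $x$. For such $x$, the integral $\int g\,dP(\cdot\mid x,u)$ vanishes on a dense set of action pairs $u$, and hence on all of them. Dini's theorem gives $Sg_k(x)\to0$. ∎

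The next lemma extracts a uniform statement from smallness, although the smallness constants are not uniform. For countable state spaces, related simultaneous recurrence conditions were studied by Federgruen et al. (1978).

**Lemma 6 (No hiding).** Let Player 1 use a stable policy $\pi$. There is a closed probability $\mu$ with the following property. For all $M\ge1$ and $\eta>0$ there are $N\ge1$ and $\delta>0$ such that

$$\mathbb P_{x,\tau}(x_N\in A)\le\eta\qquad\text{for all }\tau,\text{ whenever }V(x)\le M\text{ and }\mu(A)\le\delta.$$

*Proof.* Write $E_n(A):=\{x_0,\dots,x_n\in A\}$.

Firstly, we claim that there are a probability $\mu'$, an integer $n\ge1$ and $\alpha\in(0,1)$ such that

$$\mathbb P_{x,\tau}(E_n(A))\le1-\alpha\qquad\text{for all }x\in C,\text{ all }\tau,\text{ and all }A\text{ with }\mu'(A)\le\alpha.\tag{6}$$

Suppose not. Then every choice of $(\mu',n,\alpha)$ admits a violating triple $(x,\tau,A)$. We replace $\tau$ by a policy, using the standard occupation measure argument (see Altman, 1999). Disintegrate

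$$\omega:=\sum_{t\ge0}2^{-t-1}\,\mathrm{Law}_{x,\tau}(x_t,u^2_t)=\omega_X(dy)\,\pi^2(du\mid y).$$

The marginal satisfies $\omega_X(B)=\frac12\mathbf 1_B(x)+\frac12\omega_XP^{\pi,\pi^2}(B)$ for every $B$. Iterating shows that $\omega_X=\sum_t2^{-t-1}\mathrm{Law}_{x,\pi^2}(x_t)$. Consequently, for each $j$,

$$1-\mathbb P_{x,\pi^2}(E_j(A))\le2^{j+1}\omega_X(A^c)\le2^{j+1}(\alpha+2^{-n-1}).$$

The right side is arbitrarily small for suitable $\alpha$ and $n$.

We can thus choose inductively points $x^j\in C$, policies $\pi^2_j$ and sets $A_j$ such that

$$\mathbb P_{x^j,\pi^2_j}(E_j(A_j))\ge1-2^{-j},\qquad \sum_{i<j}\mu_i(A_j)\le2^{-j},\qquad\text{where }\mu_i:=\sum_{t\le i}\mathrm{Law}_{x^i,\pi^2_i}(x_t).$$

The sets $B_j:=A_j\setminus\bigcup_{i>j}A_i$ are disjoint, and

$$\mathbb P_{x^j,\pi^2_j}(E_j(B_j))\ge1-2^{-j}-\sum_{i>j}\mu_j(A_i)\ge1-2^{1-j}.$$

Define one policy $\pi^2$ that equals $\pi^2_j$ on each $B_j$, and equals $\pi_1^2$ elsewhere. The last probability is unchanged if $\pi^2$ replaces $\pi^2_j$. But $C$ is small for $(\pi,\pi^2)$, so $\delta_0\nu(B_j^c)\le2^{1-j}$ for all $j\ge m$. Then $\nu(B_j)\to1$, which is impossible for disjoint sets. This proves (6).

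Secondly, we amplify (6). Let $V(x)\le M$. Let $t_1$ be the first visit to $C$, and let $t_{i+1}$ be the first visit at or after $t_i+n$. Lemma 4 and Jensen's inequality give

$$\mathbb Et_{k+1}\le H(M)+k\big(n+H(\bar V+bn)\big).$$

If $\mu'(A)\le\alpha$, applying (6) at $t_1,\dots,t_k$ yields

$$\mathbb P_{x,\tau}(E_N(A))\le(1-\alpha)^k+\mathbb Et_{k+1}/N\le\eta/2\tag{7}$$

for suitable $k$ and $N$, independent of $x$, $\tau$ and $A$.

Lastly, take a closed $\mu$ with $\mu'\le2\mu$, and put $\hat A:=\{W_N\mathbf 1_A>\eta/2\}$. There is $\delta>0$ such that $\mu(A)\le\delta$ implies $\mu'(\hat A)\le\alpha$. Otherwise there would be sets with $\mu(A_k)\le2^{-k}$ and $\mu'(\hat A_k)>\alpha$. Their indicators tend to zero $\mu$-a.e., which contradicts Lemma 5.

Now let $\mu(A)\le\delta$. By (7), the state remains in $\hat A$ through time $N$ with probability at most $\eta/2$. If it first leaves $\hat A$ at a time $t\le N$, then (5) bounds the conditional probability of $x_N\in A$ by $\eta/2$. ∎

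## 4. Algorithm

A *plan* is a finite sequence $\sigma=(\sigma_0,\dots,\sigma_{\ell-1})$, $\ell\ge1$, of policies with bounded densities with respect to $\varrho$. Its *size* is the least integer $\kappa$ that bounds both $\ell$ and these densities. When $U^1$ is finite, every finite sequence of policies is a plan.

A *cycle* of $\sigma$ starts in $C$, plays $\sigma_0,\dots,\sigma_{\ell-1}$, and then plays $\pi_0$ until the first time $L\ge\ell$ with $x_L\in C$. Its total reward is $G:=\sum_{t<L}\mathbf r_t$. Put

$$a_\kappa:=\bar V\big((1+b)\kappa/p\big)^\kappa,\qquad \bar L_\kappa:=\kappa+H(a_\kappa).$$

**Lemma 7 (Cycle lengths).** Suppose that Player 1 starts in $C$ and plays successive cycles of plans of size at most $\kappa$. For every $\tau$:

1. Conditionally on the history at the start of a cycle, the mean of $V$ at the end of its plan is at most $a_\kappa$, and the mean cycle length is at most $\bar L_\kappa$.
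2. $\mathbb EV(x_t)\le(t+1)a_\kappa$.
3. The mean time from $t$ to the end of the cycle in progress is at most $\kappa+H((t+1)a_\kappa^2)$.

*Proof.* Each policy in a plan is dominated by $(\kappa/p)\pi_0$. One planned step therefore multiplies the conditional mean of $V$ by at most $(1+b)\kappa/p$. With Lemma 4 and Jensen's inequality, this gives the first claim.

While the cycle waits for $C$, the conditional mean of $V$ does not increase. Thus, on the event that a cycle starts at time $i\le t$,

$$\mathbb E[V(x_t)\mathbf 1\{\text{that cycle ends after }t\}\mid\mathcal F_i]\le a_\kappa.$$

Summing over $i=0,\dots,t$ gives the second claim. At time $t$, at most $\kappa$ planned steps remain in the current cycle, and they multiply the mean of $V$ by at most $a_\kappa$. Lemma 4 and Jensen's inequality give the third claim. ∎

We now construct a countable family that does not depend on $P$ or $\mathbf R$. Fix a countable algebra $\mathcal A$ that generates the Borel sets of $X$. Fix a countable set $\mathcal D$ of bounded probability densities which contains, for each integer $\kappa$, an $L^1(\varrho)$-dense subset of those bounded by $\kappa$. A plan is *simple* if each of its policies is constant on the cells of a finite $\mathcal A$-partition, with densities in $\mathcal D$.

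For any probability $\mu$ and any plan $\sigma$ of size $\kappa$, there are simple plans $\sigma^k$ of the same length and of size at most $\kappa$ with

$$g_k(x):=\max_t\|\sigma_t(\cdot\mid x)-\sigma^k_t(\cdot\mid x)\|_{\rm TV}\to0\qquad\mu\text{-a.e.}\tag{8}$$

To see this, partition $X$ according to the first density in $\mathcal D$ that is bounded by $\kappa$ and within $1/k$ of $\sigma_t(\cdot\mid x)$. Keep finitely many cells and approximate them in $\mu$-measure by sets in $\mathcal A$. This gives convergence in measure, and a subsequence gives (8).

A *routine* $(N,K,\sigma)$, with $\sigma$ simple, repeats *rounds*. A round consists of one cycle of the plan $(\pi_0,\dots,\pi_0)$ of length $N$, followed by $K$ cycles of $\sigma$. An *expert* is a finite list of routines, each labelled by a direction from a fixed countable dense subset of the unit sphere. Given a direction $\lambda$, it runs the first routine whose label is nearest to $\lambda$.

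Enumerate the experts. Stage $j$ uses the first $J_j$ of them, and $\kappa_j$ denotes the largest size of a plan that they play. By (4), we can let $J_j\uparrow\infty$ so slowly that

$$1\le J_j\le j^{1/6},\qquad\sum_j\kappa_j^{2\kappa_j}H(j)/j^2<\infty.\tag{9}$$

This choice does not depend on the unknown constant $\beta$.

> **Algorithm 1.** Play $\pi_0$ until the state is in $C$. Then run stages $j=1,2,\dots$
>
> At the start of stage $j$, set $s_0:=0$, and set $n_e:=0$ and $Z_e:=0$ for each of the first $J_j$ experts $e$. Write $D_n:=nD(s_n,T)$. For blocks $n=1,\dots,j$:
>
> 1. Put $y:=\Pi_T(s_{n-1})$ and $\lambda:=\lambda_{s_{n-1}}$.
> 2. Select the first expert $e$ that minimizes the index $(Z_e-j^{2/3})/n_e$. The index is $-\infty$ if $n_e=0$.
> 3. Run $e$ afresh with direction $\lambda$ for exactly $j$ steps (*expert steps*). Let $\mathbf g_n$ be their average reward.
> 4. Play $\pi_0$ until the state is in $C$ (*return steps*).
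> 5. Put $z_n:=D_{n-1}(j+D_{n-1}^2)^{-1/2}\langle\lambda,y-\mathbf g_n\rangle$. Add $z_n$ to $Z_e$, add $1$ to $n_e$, and put $s_n:=\frac1n\sum_{i\le n}\mathbf g_i$.

## 5. Convergence analysis

We first show that one expert nearly matches all plans in all directions, and deduce the main theorem. We then compare its bound with (1) and with informed play.

**Definition 8 (Least remainder).** For a unit vector $\lambda$, let

$$v^\circ(\lambda):=\sup_{\sigma}\ \inf_{x\in C}\ \inf_\tau\ \frac{\mathbb E^\sigma_{x,\tau}\langle\lambda,G\rangle}{\mathbb E^\sigma_{x,\tau}L},\qquad \varepsilon^\circ:=\sup_{s\notin T}\big[\langle\lambda_s,\Pi_T(s)\rangle-v^\circ(\lambda_s)\big]^+ .$$

The first supremum is over all plans, and the second is zero if $T=\mathbb R^d$. We call the double infimum the *value* of $\sigma$.

Thus $\varepsilon^\circ$ is the amount per step by which Blackwell's condition fails when each plan is chosen with knowledge of the model. Since $\|G\|\le L$, the function $v^\circ$ is $1$-Lipschitz.

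**Lemma 9 (A nearly optimal expert).** For every $\eta\in(0,1/3]$ there are an expert and an integer $j_0$ such that, when the expert is run with any unit direction $\lambda$,

$$\mathbb E_{x,\tau}\langle\lambda,\bar{\mathbf r}_j\rangle\ge v^\circ(\lambda)-7\eta\qquad\text{for all }j\ge j_0,\ x\in C\text{ and }\tau.$$

*Proof.* Fix $\lambda$, and take a plan $\sigma$ of length $\ell$, size $\kappa$ and value $a\ge v^\circ(\lambda)-\eta$. For any cycle put $Y:=\langle\lambda,G\rangle-aL$. Then $|Y|\le2L$, and $\mathbb E^\sigma_{x,\tau}Y\ge0$ for all $x\in C$ and $\tau$. Take $\mu$ from Lemma 6 for $\pi_0$, and take $\sigma^k,g_k$ from (8). By Lemma 5, $h_k:=\min\{1,W_\ell g_k\}\to0$ $\mu$-a.e.

Firstly, we consider one cycle. Couple $\sigma$ and $\sigma^k$ maximally at each step, against the same $\tau$, until their actions differ. By (5), the laws of the histories up to time $\ell$ differ by at most $h_k(x)$ in total variation.

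Both cycles then continue with $\pi_0$. The conditional mean $F$ of $Y$ given that history is therefore the same function for both. By Lemma 4 and (4), there is a constant $c\ge1$, independent of $k,x,\tau$, with

$$|F|\le2\kappa+2H(V(x_\ell))\le c+\eta V(x_\ell)/(2a_\kappa).$$

By Lemma 7, truncating $F$ to $[-c,c]$ changes its mean by at most $\eta/2$ under either plan. Hence

$$\mathbb E^{\sigma^k}_{x,\tau}Y\ge-\eta-2c\,h_k(x),\qquad x\in C.\tag{10}$$

Secondly, we consider one round. Put $\alpha:=\eta/(6c)$ and make the following choices in order.

- Take $N,\delta$ from Lemma 6, with level $\bar V$ and error $\alpha$.
- Put $L':=N+H(\bar V+bN)$, which bounds the mean length of the first cycle of a round.
- Take integers $K\ge2L'/\eta$ and $n\ge(L'+K\bar L_\kappa)/\alpha$.
- By Lemma 5, take $k$ so large that $A:=\{W_nh_k>\alpha\}$ has $\mu(A)\le\delta$.

In a round of the routine $(N,K,\sigma^k)$, let $t_i\ge N$ be the starting time of the $i$th cycle of $\sigma^k$. Markov's inequality, Lemma 6 and (5) give

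$$\mathbb Eh_k(x_{t_i})\le\mathbb P(t_i>N+n)+\mathbb P(x_N\in A)+\mathbb E\Big[\mathbf 1\{x_N\notin A\}\sum_{t=N}^{N+n}h_k(x_t)\Big]\le3\alpha.$$

By (10), each of these $K$ cycles has $\mathbb EY\ge-2\eta$. The first cycle has $\mathbb EY\ge-2L'\ge-\eta K$. A round lasts at least $K$ steps, so from every starting state in $C$ and against every $\tau$,

$$\mathbb E\sum_{t\in\text{round}}\big(\langle\lambda,\mathbf r_t\rangle-a+3\eta\big)\ge0.\tag{11}$$

Thirdly, we stop at time $j$. Apply (11) conditionally to each of the at most $j$ rounds that start before time $j$, and sum. Let $\kappa'$ bound the sizes of both plans in the routine. By Lemma 7 and (4), the last of these rounds extends beyond time $j$ by at most

$$\kappa'+H((j+1)a_{\kappa'}^2)+K\bar L_{\kappa'}=o(j)$$

steps in expectation. The summands in (11) have absolute value at most $3$. For all large $j$, uniformly in $x\in C$ and $\tau$, we obtain

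$$\mathbb E_{x,\tau}\langle\lambda,\bar{\mathbf r}_j\rangle\ge a-4\eta\ge v^\circ(\lambda)-5\eta.$$

Lastly, take a finite $\eta$-net of labels and attach such a routine to each label. Passing from a direction to its nearest label costs at most $\eta$ in the reward and $\eta$ in $v^\circ$. ∎

**Theorem 10 (Approachability).** Under Assumptions 2 and 3, Algorithm 1 $\varepsilon^\circ$-approaches $T$ from every state. In particular, for every initial distribution and every strategy of Player 2,

$$\limsup_{t\to\infty}D(\bar{\mathbf r}_t,T)\le\varepsilon^\circ\qquad\text{almost surely.}$$

*Proof.* Fix $\eta\in(0,1/3]$. Let $e^\circ$ be the expert from Lemma 9, and put $\varepsilon:=\varepsilon^\circ+7\eta$. Consider a stage $j\ge j_0$ in which $e^\circ$ is available.

Firstly, we bound the distance at the end of the stage by the scores $z_n$. In block $n$ we have $\|y\|\le3$, so $\|\mathbf g_n-y\|\le4$ and $|z_n|\le4$. Moreover,

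$$D_n\le\|n(s_n-y)\|=\|-D_{n-1}\lambda+\mathbf g_n-y\|.$$

With $\Psi_n:=(j+D_n^2)^{1/2}$, expanding the square gives $\Psi_n^2\le\Psi_{n-1}^2+2\Psi_{n-1}z_n+16$. Therefore

$$\Psi_n\le\frac{\Psi_n^2+\Psi_{n-1}^2}{2\Psi_{n-1}}\le\Psi_{n-1}+z_n+\frac8{\sqrt j},\qquad\text{and so}\qquad D_j\le\sum_{n\le j}z_n+9\sqrt j.\tag{12}$$

Secondly, we bound the scores. Whenever $e^\circ$ is selected, Lemma 9 and Definition 8 bound the conditional mean of $z_n$ by $\varepsilon$. Apply the maximal Azuma–Hoeffding inequality to the centred scores of $e^\circ$, which are bounded by $8$. Outside an event of probability at most $\exp(-j^{1/3}/128)$, we have $Z_{e^\circ}\le n_{e^\circ}\varepsilon+j^{2/3}$ throughout the stage.

Outside this event, the index of $e^\circ$ never exceeds $\varepsilon$. Every expert then satisfies $Z_e\le n_e\varepsilon+j^{2/3}$ just before its last selection, and $Z_e\le n_e\varepsilon+j^{2/3}+4$ at the end of the stage. Summing over at most $j^{1/6}$ experts and using (12) gives

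$$D(s_j,T)\le\varepsilon+14j^{-1/6}.\tag{13}$$

Thirdly, we bound the number $\Xi_j$ of return steps in an arbitrary stage $j$. Lemmas 4 and 7 give

$$\mathbb E\,\Xi_j\le jH((j+1)a_{\kappa_j})\le2j\,a_{\kappa_j}H(j).$$

Since $a_\kappa=O(\kappa^{2\kappa})$, condition (9) shows that $\sum_j\mathbb E\,\Xi_j/j^3$ converges uniformly in $\tau$.

Lastly, fix $x$ and $\alpha>0$. The preceding bounds and Markov's inequality give numbers $j_1$ and $t_1$, independent of $\tau$, such that the following all hold with probability at least $1-\alpha$:

- every stage $j\ge j_1$ ends with $D(s_j,T)\le\varepsilon+\eta$;
- $\sum_{j\ge j_1}\Xi_j/j^3\le\eta$;
- stage $j_1$ starts by time $t_1$.

On this event, let $t\ge t_1$ belong to stage $k+1$. Stage $j$ has $j^2$ expert steps, so

$$k^3/3\le t\le t_1+(1+\eta)(k+1)^3.$$

Apart from the expert steps of stages $j_1,\dots,k$, at most $t_1+(k+1)^2+\eta(k+1)^3$ steps precede $t$. Beyond a deterministic time independent of $\tau$, this number is at most $4\eta t$. The function $D(\cdot,T)$ is convex and is at most $2$ on the unit ball. Thus

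$$D(\bar{\mathbf r}_t,T)\le\varepsilon+\eta+8\eta=\varepsilon^\circ+16\eta.$$

Since $\eta$ and $\alpha$ were arbitrary, the theorem follows. ∎

To compare with (1), recall the benchmark of MWB:

$$v(\pi,\lambda):=\inf_{x\in X}\inf_{\pi^2}\liminf_{t\to\infty}\mathbb E^\pi_{x,\pi^2}\langle\lambda,\bar{\mathbf r}_t\rangle.$$

Their $\varepsilon_{\rm approx}\ge0$ bounds $\langle\lambda_s,\Pi_T(s)\rangle-\sup_\theta v(\pi_\theta,\lambda_s)$ for all $s\notin T$. This benchmark involves only stationary opponents. The next proposition passes to arbitrary opponents without assuming a relative value function.

**Proposition 11 (Comparison with stable policies).** If $U^1$ and $U^2$ are finite, then $v^\circ(\lambda)\ge v(\pi,\lambda)$ for every stable policy $\pi$ and every unit vector $\lambda$.

*Proof.* Consider the plan that repeats $\pi$ for $\ell$ steps. By Lemma 4, its cycle then needs at most $H(\bar V+b\ell)=o(\ell)$ further steps in expectation. Hence

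$$v^\circ(\lambda)\ge a:=\liminf_{\ell\to\infty}\inf_{x\in C,\tau}\mathbb E^\pi_{x,\tau}\langle\lambda,\bar{\mathbf r}_\ell\rangle.$$

Choose $\ell_k\to\infty$, $x^k\in C$ and $\tau_k$ along which these expectations tend to $a$. Put

$$\omega_k:=\frac1{\ell_k}\sum_{t<\ell_k}\mathrm{Law}_{x^k,\tau_k}(x_t,u^2_t).$$

Let $\omega(B)$ be the limit of $\omega_k(B)$ along a fixed free ultrafilter. Then $\omega$ is a finitely additive probability, and integrals of bounded Borel functions converge along the ultrafilter.

We show that $\omega$ is countably additive. Take $\mu,N,\delta$ from Lemma 6 for $\pi,M,\eta$. If $\mu(A)\le\delta$, then $\mathbb P(x_{t+N}\in A)\le\eta+\mathbb P(V(x_t)>M)$. Averaging over $t$ and using Lemma 4 gives

$$\omega(A\times U^2)\le\eta+\frac b{\beta\psi(M)}.$$

The right side can be made arbitrarily small. Since $U^2$ is finite, it follows that $B_n\downarrow\emptyset$ implies $\omega(B_n)\to0$, as required.

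We may now disintegrate $\omega=\omega_X(dx)\pi^2(du\mid x)$. Shifting time by one step changes the state marginal of $\omega_k$ by at most $1/\ell_k$ in total variation. Therefore $\omega_X$ is invariant for $P^{\pi,\pi^2}$, and

$$a=\int\mathbb E^\pi_{x,\pi^2}\langle\lambda,\bar{\mathbf r}_t\rangle\,\omega_X(dx)\qquad\text{for every }t\ge1.$$

Fatou's lemma gives $a\ge v(\pi,\lambda)$. ∎

For the comparison with informed play, we use the condition that for some finite $b'\ge0$,

$$\int V(y)\,P(dy\mid x,u^1,u^2)\le V(x)+b'\qquad\text{for all }x,u^1,u^2.\tag{14}$$

It holds whenever $V$ is bounded, and in particular when $C=X$. It also holds if (2) holds for all policies. It does not ask that policies other than $\pi_0$ be recurrent.

**Proposition 12 (Optimality).** Under (14), if $T$ is $\varepsilon$-approachable for some $\varepsilon\ge0$, then $\varepsilon^\circ\le\varepsilon$.

*Proof.* Fix $s\notin T$, and put $\lambda:=\lambda_s$ and $a:=\langle\lambda,\Pi_T(s)\rangle-\varepsilon$. We must show that $v^\circ(\lambda)\ge a$.

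We use the following consequence of the minimax theorem and the measurable maximum theorem (Aliprantis and Border, 2006, Thm. 18.19). If a bounded payoff is Borel in $x$ and continuous on $U^1\times U^2$, then its mixed value is Borel in $x$, and both players have Borel optimal mixed actions. Define $w_0:=0$, and let $w_{n+1}(x)$ be the mixed value of

$$F_n(x,u^1,u^2):=\langle\lambda,\mathbf R(x,u^1,u^2)\rangle+\int w_n(y)\,P(dy\mid x,u^1,u^2).$$

By backward induction, Player 2 can hold every informed strategy to an expected $n$-step payoff of at most $w_n(x)$. On the other hand, $\langle\lambda,r\rangle\ge\langle\lambda,\Pi_T(s)\rangle-D(r,T)$ for every $r$. Thus $\varepsilon$-approachability gives

$$\liminf_n w_n(x)/n\ge a\qquad\text{for every }x.\tag{15}$$

In particular $a\le1$.

Fix $\ell$, and smooth Player 1's optimal $\ell$-step policies as follows. Replace each chosen action by a draw from $\varrho$ conditioned on the open ball of radius $1/k$ around it. Compactness and full support bound the masses of these balls away from zero, so the smoothed policies form a plan. Let $g_k(x)$ be the supremum of $|F_n(x,u,u^2)-F_n(x,u',u^2)|$ over $n<\ell$, all $u^2$, and all $u,u'$ at distance less than $1/k$. These Borel functions are uniformly bounded and tend to zero pointwise. By (5), the smoothed plan guarantees an expected $\ell$-step payoff of at least $w_\ell(x)-W_\ell g_k(x)$.

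Take $\mu,N,\delta$ from Lemma 6 for $\pi_0$, level $\bar V$ and error $\eta$. By (15) and Lemma 5, for every large $\ell$ there is $k$ with

$$\mu\{w_\ell-W_\ell g_k<\ell(a-\eta)\}\le\delta.$$

Consider the plan consisting of $N$ steps of $\pi_0$ followed by the $\ell$ smoothed steps. From any $x\in C$, the smoothed steps earn at least $\ell(a-3\eta)$ in expectation. By (14) and Lemma 4, the expected number of other steps in its cycle is at most

$$N+H\big(\bar V+b'(N+\ell)\big)=o(\ell),$$

whatever $k$ is. Letting $\ell\to\infty$ and then $\eta\to0$ gives $v^\circ(\lambda)\ge a$. ∎

Combining Theorem 10 with the two propositions gives our guarantees.

**Corollary 13 (Asymptotic guarantee).**

1. Under the hypotheses of Theorem 6 of MWB, Algorithm 1 satisfies $\limsup_tD(\bar{\mathbf r}_t,T)\le\varepsilon^\circ\le\varepsilon_{\rm approx}$ almost surely, against every strategy of Player 2.
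2. Under Assumptions 2 and 3 and condition (14), $\varepsilon^\circ$ is the least $\varepsilon$ for which $T$ is $\varepsilon$-approachable. In particular, Algorithm 1 approaches every approachable target.

The inequality $\varepsilon^\circ\le\varepsilon_{\rm approx}$ can be strict even with one state. Take two actions with rewards $0$ and $1$, and let $T=\{1\}$. Then $\varepsilon^\circ=0$, while every compact Boltzmann class has $\varepsilon_{\rm approx}>0$.

## 6. Sharpness

If (3) fails, no learner satisfies the last assertion of Corollary 13. The construction is a ladder in the spirit of Fisher and Ross (1968).

**Theorem 14 (Necessity of the integral test).** Let $\psi$ be positive and nondecreasing, with $\int_1^\infty dv/(v\psi(v))=\infty$. There are a countable state space, a transition kernel with two actions per player, and a family of scalar rewards, with the following properties for $T=\{1\}$.

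1. Assumption 2 and (14) hold, and every policy is stable.
2. For each reward in the family, an informed policy keeps $\bar{\mathbf r}_t\in T$ at all times.
3. For every learning strategy, even one that knows $P$, there are a reward in the family and a strategy of Player 2 for which $\limsup_tD(\bar{\mathbf r}_t,T)\ge1/90$ almost surely.

*Proof.* Firstly, we select scales. Put $\beta:=1/\psi(1)$, $q_i:=\beta\psi(2^i)$ and $n_i:=2^i/q_i$ for $i\ge0$. Divergence of the integral gives $\sum_i1/q_i=\infty$. Let

$$I:=\Big\{i\ge4:\ q_i\le2^{i/2},\ \ \sum_{k<i}n_k\le2n_i\Big\}.$$

The indices that violate the first inequality contribute a finite amount to $\sum_i1/q_i$. An index that violates the second has $1/q_i<\frac12\sum_{k<i}2^{k-i}/q_k$, so such indices contribute at most half of each partial sum. Hence $\sum_{i\in I}1/q_i=\infty$. For $i\in I$, put $\ell_i:=\lfloor n_i/2\rfloor$, so that $\ell_i\ge n_i/4\ge2^{i/2}/4$.

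Secondly, we define the game. Player 1 does not affect the transitions, and there are three kinds of states.

- The *origin* $0$ has $V(0)=1$ and leads to the rung $\min I$. We take $C:=\{0\}$.
- A *corridor state* $(i,k)$, with $i\in I$ and $1\le k\le\ell_i$, has $V(i,k)=1+kq_i$. It leads to $(i,k-1)$, where $(i,0)$ means the origin.
- A *rung* $i\in I$ has $V(i)=2^i$. Here Player 2 either *enters*, which leads to $(i,\ell_i)$, or *climbs*. Climbing leads to the next rung $i'$ with probability $2^{i-i'}(1-2^{1-i/2})\le1/2$, and otherwise to the origin.

In corridor $i$ we have $V\le1+2^{i-1}\le2^i$, so $\Delta V=-q_i\le-\beta\psi(V)$. At rung $i$, either action makes the next mean of $V$ at most $2^i-2^{i/2}\le2^i-q_i$. Thus (2) holds for all actions, with $b=2^{\min I}$. A singleton is small, so every policy is stable.

Let $U^1=\{0,1\}$. For $f:X\to\{0,1\}$, the reward is $\mathbf 1\{u^1=f(x)\}$ in the corridors and $1$ elsewhere. The policy $u^1=f(x)$ always earns $1$. This proves the first two properties.

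Thirdly, we define the adversary. Play starts at the origin, and there is one phase for each $i\in I$, in increasing order. An *attempt* in phase $i$ is an excursion from the origin in which Player 2 climbs until rung $i$ and then enters. The phase ends after the first attempt that traverses corridor $i$, or after $\ell_i$ unsuccessful attempts.

Each attempt succeeds with probability at least $c2^{-i}$, where $c:=\prod_{k\ge4}(1-2^{1-k/2})>0$. The phases therefore succeed independently, with probabilities at least $1-\exp(-c/(4q_i))$. These probabilities have an infinite sum, so infinitely many phases succeed almost surely.

Up to the end of phase $i$, both the number of attempts and the number of corridor steps are at most

$$\sum_{k\in I,\,k\le i}\ell_k\le\tfrac32n_i\le6\ell_i.$$

The time that an attempt spends outside the corridors is conditionally dominated by one plus a geometric variable of mean $2$. By the strong law of large numbers, almost surely phase $i$ ends by time $4\cdot6\ell_i+6\ell_i=30\ell_i$ for all large $i$.

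Lastly, draw the values of $f$ as independent fair bits. The state sequence is independent of $f$, and no corridor state is visited twice. Given the state sequence, any learner's corridor rewards are therefore independent fair bits. By Hoeffding's inequality and the Borel–Cantelli lemma, all but finitely many successful phases contain at least $\ell_i/3$ zero rewards. At the end of each such phase, $D(\bar{\mathbf r}_t,T)\ge1/90$. By Fubini's theorem, the conclusion holds almost surely for some fixed $f$. ∎

Three further examples mark the limits of Corollary 13. Each has reward $\mathbf 1\{u^1=f(x)\}$ and target $\{1\}$, so an informed player always earns $1$. As above, we draw the values of $f$ independently and uniformly, and then fix an unfavourable $f$.

*Condition (14) cannot be dropped, even under geometric drift.* Let $X=\{0,1,\dots\}$ and $|U^1|=4$. The action $f(x)$ leads to $x+1$, and the other actions lead to $[x-1]^+$. The uniform policy is stable with $V(x)=2^x$, $\psi(v)=v$, $\beta=1/8$ and $C=\{0\}$. If $\bar{\mathbf r}_t\to1$, then $x_t/t\to1$, so all but $o(t)$ steps are first visits. But a learner is correct on first visits with frequency $1/4$, a contradiction.

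*An arbitrary Borel action space for Player 2 is too general.* Let $X=U^2=\{0,1,\dots\}$ and $|U^1|=2$. The next state is $0$ or $u^2$, with probability $1/2$ each, so $C=X$ is small. If $u_t^2=t+1$, half of the steps are first visits in the long run. Hence $\limsup_t\bar{\mathbf r}_t\le3/4$ for every learner.

*There is no rate that is uniform over models.* Fix $t$, let $|U^1|=2$, and let the states be independent and uniform on $t^2$ points. Each of the first $t$ steps is a first visit with probability at least $1-1/t$. For some $f$, therefore, $\mathbb ED(\bar{\mathbf r}_t,T)\ge\frac12(1-1/t)$.

## 7. Conclusions

One stable fallback policy suffices to learn approachability on a Borel state space, with no error from optimization, scalarization, features or the minimum cycle length. Under (14), not knowing the model costs nothing in the limit, and (3) is the exact condition on the drift function for this to hold. Algorithm 1 establishes what can be learned, but it enumerates experts and is not computationally practical. Our results do not show that the actor-critic of MWB converges. It remains open whether a gradient method can attain $\varepsilon^\circ$, and whether knowledge of the return set $C$ can be dispensed with.
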